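# Robust Classification from Few Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provost and Fawcett showed that a hybrid of the classifiers on the ROC convex hull matches the best available classifier under any costs and class distribution. With more than two classes, or with costs that vary between instances, the hull can be enormous. We show that a hybrid needs very little of it. With $k$ classes, $m$ greedily chosen classifiers come within $17k(1+\ln k)/m$ of the best available classifier, for all class distributions and all costs in $[0,1]$. With instance-dependent costs from a $D$-dimensional space, the bound is $17D/m$. Neither bound depends on the number of available classifiers or of possible decisions. Accuracy $\varepsilon$ therefore takes on the order of $1/\varepsilon$ classifiers, where the boosting arguments of omniprediction give $1/\varepsilon^2$. The guarantee extends to constrained and non-monotone metrics, and it becomes exact by the time the hull is exhausted. Over an exponentially long range of $m$, the second bound is optimal up to a constant and the first up to a factor $O(\log k)$.

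**Keywords:** classification, ROC convex hull, multiple models, cost-sensitive learning, omniprediction, optimal transport

## 1 Introduction

A classification system usually is built before its operating conditions are known. The main theorem of Provost and Fawcett (2001, Theorems 4 and 8) says that this need not matter. If the system keeps the classifiers on the ROC convex hull and selects among them at run time, it does as well as any available classifier. Their theorem concerns two classes and constant error costs. Srinivasan (1999) extended it to $k$ classes, but ROC space then has $k(k-1)$ dimensions, and Provost and Fawcett questioned whether the method remains efficient.

We strengthen their theorem to a guarantee for every storage budget. The hull classifiers can be ordered so that the first $m$ of them, used together, come within $O(1/m)$ of the best available classifier under all conditions. The exponent does not depend on the dimension. Table 1 compares the resulting counts.

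**Table 1.** Stored classifiers for excess cost at most $\varepsilon$, with $k$ classes.

| Method | Fixed $k$ | $k=3$ |
|---|---|---|
| Selection from a thinned hull | $\Theta(\varepsilon^{-(k^2-k-1)/2})$ | $\varepsilon^{-5/2}$ |
| Combination, by the boosting argument | $O(\varepsilon^{-2})$ | $\varepsilon^{-2}$ |
| Combination, by Theorem 5 | at most $\lceil 17k(1+\ln k)/\varepsilon\rceil$ | $\varepsilon^{-1}$ |

We first review the two existing approaches and introduce a measure of how much a set of classifiers reveals. We then build the hybrid, prove its guarantee for expected cost, and extend the guarantee to other metrics. Finally, we construct problems on which nearly this many classifiers are needed.

### 1.1 An example

Suppose a team has trained a very large collection of models that sort transactions into five classes. The mix of classes and the costs of errors will change after deployment. Every deployed model must be stored and maintained, so the team wants to keep few.

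If the system selects one model for the current conditions, halving its worst excess cost can require $2^{19/2}\approx 700$ times as many models. But two stored models may together reveal what a discarded third model knew, even when neither can replace it alone. Our hybrid exploits this, and halving its guaranteed excess cost requires only twice as many models.

### 1.2 Basic terminology

Labeled instances $\omega$ are drawn from a probability space $(\Omega,P)$. A *classifier* $h$ maps instances to a finite set of decisions. The *pool* $H$ of available classifiers is finite and nonempty, and otherwise arbitrary. A hybrid sees only the outputs of the classifiers it stores.

Let $F$ be a $D$-dimensional vector space of bounded measurable functions on $\Omega$, with $D\ge1$. A *target condition* $c$ assigns a cost function $c_a\in F$ to each decision $a$. The expected cost of $h$ is
$$ec(c,h)=\mathbb E\,c_{h(\omega)}(\omega).$$
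We treat two environments together. Each has a norm on $F$ and a *width* $w\ge1$.

**The class environment.** There are $k$ classes, equally likely under the reference distribution $P$. The space $F$ consists of the functions of the class $y$, so $D=k$. Every class distribution $\pi$ and every cost matrix $\ell$ with entries in $[0,1]$ give a condition $c_a=k\pi_y\ell(a,y)$. Then
$$ec(c,h)=\sum_{y,a}\pi_y\,\ell(a,y)\,M_h(y,a),$$
where $M_h(y,a)=P(h=a\mid y)$ is the confusion matrix. Equivalently, the conditions are the $c\ge0$ with $\mathbb E\max_a c_a\le1$. We put
$$\|g\|=\mathbb E|g|,\qquad w=k(1+\ln k).$$

**The instance environment.** The space $F$ is arbitrary, and every $c$ with $0\le c_a\le1$ is a condition. This covers, for example, two-class problems whose error costs are unknown linear functions of some attributes. We put
$$\|g\|=\sup_\omega|g(\omega)|,\qquad w=D.$$

In both environments the conditions form a compact convex set containing $0$, and
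$$0\le ec(c,h)\le1,\qquad \|c_a\|\le1,\qquad \|c_a-c_{a'}\|\le1 .$$

## 2 Evaluating sets of classifiers

### 2.1 Earlier approaches: selection and combination

Each classifier determines a linear function $c\mapsto ec(c,h)$, which is its point in a generalized ROC space. The *hull* is the convex hull of the pool's points. Every condition has a best classifier at a vertex, and random selection reaches the points between vertices (Scott, Niranjan and Prager, 1998; Provost and Fawcett, 2001).

A $q$-dimensional hull can be thinned to $O(\varepsilon^{-(q-1)/2})$ vertices with error $\varepsilon$ (Dudley, 1974; Bronshtein and Ivanov, 1975). Recent work on portfolios of models also follows the selection approach (Kim et al., 2026). Section 4.1 recalls why selection cannot improve this exponent.

The alternative is to combine outputs. Huang and Suen (1995) tabulate the joint outputs of several classifiers. Barreno, Cárdenas and Tygar (2007) derive the optimal ROC curve for a given set of binary classifiers. We use the same cell-by-cell decision rule, and ask which classifiers to keep.

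An *omnipredictor* is a single predictor that competes with a pool under many losses (Gopalan et al., 2022, 2023). The usual constructions follow the boosting argument for multicalibration (Hébert-Johnson et al., 2018; see Zhao et al., 2021, for multiclass decisions). A classifier that exposes a defect of size $\varepsilon$ is added, and squared error falls by order $\varepsilon^2$. The resulting count, of order $\varepsilon^{-2}$, is the best we know of for arbitrary pools and $k\times k$ cost matrices with $k\ge3$.

Recent multiclass results address other questions. Hu, Tian and Yang (2026) and Rivkin, Okoroafor and Kim (2026) bound the number of training examples. Bateni et al. (2026) show that $k-1$ real-valued scores suffice when the pool is a convex set of linear scorers and the losses are matching losses. Our pools have no such structure.

### 2.2 The maximal correlation method

The *profile* of an event $B$ of positive probability is the linear functional $z_B(g)=\mathbb E[g\mid B]$ on $F$. In the class environment it is the vector of class probabilities given $B$. A finite partition $\Pi$ of $\Omega$ defines a random profile $Z_\Pi$, namely the profile of the cell containing $\omega$. Cells of probability zero are ignored.

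More informative partitions have more widely spread profiles. Squared error measures this spread by variance. We measure it by correlation with noise.

Let $G$ be a random element of $F$ whose law $\mu$ has density proportional to $e^{-\|g\|}$. This is the noise of Hardt and Talwar (2010). Its stability under shifts also underlies the analysis of Kalai and Vempala (2005).

**Lemma 1.** *We have $\mathbb EG=0$, $\mathbb E\|G\|=D$ and $\mathbb E\sup_\omega G(\omega)\le w$. For measurable $C\subseteq F$ and $v\in F$, we have $\mu(C+v)\ge e^{-\|v\|}\mu(C)$.*

**Proof:** The first claim follows from symmetry and the last from the triangle inequality. The density of $\|G\|$ is proportional to $t^{D-1}e^{-t}$, so its mean is $D$. This also gives the third claim in the instance environment. In the class environment, the $k$ values $|G(y)|/k$ are independent standard exponentials. Their maximum has mean $1+\frac12+\dots+\frac1k\le1+\ln k$. $\Box$

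**Definition 1.** The *maximal correlation* of a random profile $Z$ with finitely many values is
$$\Phi(Z)=\sup\mathbb E\,Z(G),$$
where the supremum is over all joint distributions of $Z$ and $G$ with the given marginals.

This is a standard functional of optimal transport (see Ekeland, Galichon and Henry, 2012). The independent coupling gives $\Phi(Z)\ge0$. Every profile satisfies $z(g)\le\sup_\omega g(\omega)$, so Lemma 1 gives
$$0\le\Phi(Z)\le w. \tag{1}$$

The next lemma is known (Aurenhammer, Hoffmann and Aronov, 1998). We include its short proof.

**Lemma 2.** *Let $Z$ take distinct values $z_1,\dots,z_n$ with positive probabilities $p_1,\dots,p_n$. There are numbers $\beta_j$ such that the disjoint sets*
$$C_j=\{g:\ z_j(g)-\beta_j>z_i(g)-\beta_i\text{ for all }i\ne j\}$$
*satisfy $\mu(C_j)=p_j$.*

**Proof:** The continuous function
$$J(\beta)=\sum_jp_j\beta_j+\mathbb E\max_j\,(z_j(G)-\beta_j)$$
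is unchanged when a constant is added to all the $\beta_j$. If $\min_j\beta_j=0$, then $J(\beta)\ge\sum_jp_j\beta_j$, because $\mathbb EG=0$. Hence $J$ attains its minimum. Ties in the maximum have probability zero, so $\partial J/\partial\beta_j=p_j-\mu(C_j)$. These derivatives vanish at the minimum. $\Box$

It is well known that averaging $Z$ cannot increase $\Phi$. Our main tool is a quantitative form of this fact.

**Lemma 3.** *Let $X\subset F$ be a finite set that contains $0$ and whose elements have norm at most $s$. Put $\sigma(z)=\max_{v\in X}z(v)$. If $Z'$ is the conditional expectation of $Z$ given a finite partition, then*
$$\Phi(Z)-\Phi(Z')\ \ge\ e^{-s}\,\mathbb E\sigma(Z)-\mathbb E\sigma(Z').$$

**Proof:** Take $z_j,p_j,\beta_j,C_j$ from Lemma 2 and define
$$\varphi(g)=\max_j\,(z_j(g)-\beta_j),\qquad \psi(z)=\sup_g\,(z(g)-\varphi(g)),\qquad \tilde\varphi(g)=\min_{v\in X}\varphi(g-v).$$
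The function $\psi$ is convex and $\psi(z_j)\le\beta_j$, so it is finite on the convex hull of the $z_j$.

Couple $Z$ and $G$ by letting $Z=z_j$ when $G\in C_j$. With Jensen's inequality this gives
$$\Phi(Z)\ \ge\ \mathbb E\varphi(G)+\sum_jp_j\beta_j\ \ge\ \mathbb E\varphi(G)+\mathbb E\psi(Z'). \tag{2}$$

For all $z$, $g$ and $v\in X$,
$$z(g)=z(g-v)+z(v)\le\varphi(g-v)+\psi(z)+\sigma(z).$$
Minimize over $v$ and take expectations under any coupling of $Z'$ and $G$. This gives
$$\Phi(Z')\ \le\ \mathbb E\tilde\varphi(G)+\mathbb E\psi(Z')+\mathbb E\sigma(Z'). \tag{3}$$

By (2) and (3), it remains to show that $\mathbb E[\varphi(G)-\tilde\varphi(G)]\ge e^{-s}\mathbb E\sigma(Z)$. Choose $v_j\in X$ with $z_j(v_j)=\sigma(z_j)$.

The translated sets $C_j+v_j$ are pairwise disjoint. To see this, let $g\in C_i$ and $g'\in C_j$ with $i\neq j$. The definitions of the sets and of the $v_j$ give
$$(z_i-z_j)(g-g')>0,\qquad (z_i-z_j)(v_i-v_j)\ge0 .$$
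Adding these shows that $g+v_i\ne g'+v_j$. (The same monotonicity drives the transport argument of McCann, 1997.)

For $g\in C_j$,
$$\varphi(g+v_j)\ \ge\ z_j(g+v_j)-\beta_j\ =\ \varphi(g)+\sigma(z_j)\ \ge\ \tilde\varphi(g+v_j)+\sigma(z_j).$$
Thus $\varphi-\tilde\varphi\ge\sigma(z_j)$ on $C_j+v_j$. Since $0\in X$, both $\varphi-\tilde\varphi$ and $\sigma$ are nonnegative everywhere. Disjointness and Lemma 1 now give
$$\mathbb E[\varphi(G)-\tilde\varphi(G)]\ \ge\ \sum_j\mu(C_j+v_j)\,\sigma(z_j)\ \ge\ e^{-s}\sum_jp_j\,\sigma(z_j).\qquad\Box$$

## 3 Building small robust classifiers

### 3.1 Greedy hybrid classifiers

Stored classifiers partition the instances according to their joint outputs. A hybrid keeps the profile of each cell and applies the costs at run time.

**Definition 2.** Under condition $c$, the *$\Pi$-hybrid* gives each cell $B$ of $\Pi$ a decision $a$ that minimizes $z_B(c_a)$. Its expected cost and its *regret* are
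$$ec(c,\Pi)=\mathbb E\min_aZ_\Pi(c_a),\qquad r(\Pi)=\max_c\Big[ec(c,\Pi)-\min_{h\in H}ec(c,h)\Big].$$

No rule that depends only on the cell has lower cost. Hence refining $\Pi$ cannot increase cost or regret. Regret lies in $[0,1]$, and zero regret is robustness in the sense of Provost and Fawcett.

Fix one classifier from the pool at each vertex of the hull, and let $V$ be the number of vertices.

**Definition 3.** A *greedy step* from $\Pi$ finds a condition $c$ that attains $r(\Pi)$, stores a vertex classifier $h$ that minimizes $ec(c,h)$, and splits every cell by the output of $h$. Starting from $\{\Omega\}$, the *greedy hybrid of size $m$* is obtained by taking $m$ such steps, stopping early if the regret reaches zero.

Adding the best solution for a badly served objective is a familiar strategy (see Roijers, Whiteson and Oliehoek, 2015). Our contribution is its rate of convergence when outputs are combined.

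### 3.2 Minimizing expected cost

We measure progress relative to an earlier partition $\Pi_0$. For $\Pi$ refining $\Pi_0$, put
$$\Psi(\Pi\mid\Pi_0)=\sum_{B\in\Pi_0}P(B)\,\Phi(Z_\Pi\mid B),$$
where $\Phi(Z_\Pi\mid B)$ is computed from the conditional law of $Z_\Pi$ given $B$. By (1), $0\le\Psi\le w$.

**Lemma 4.** *Suppose that $\Pi$ refines $\Pi_0$, that $r(\Pi)>0$, and that a greedy step from $\Pi$ yields $\Pi^+$. Then*
$$\Psi(\Pi^+\mid\Pi_0)-\Psi(\Pi\mid\Pi_0)\ \ge\ \frac{r(\Pi)^2}{4\,r(\Pi_0)} .$$

**Proof:** Let the step choose $c$ and $h$. Write
$$r=r(\Pi)=ec(c,\Pi)-ec(c,h),\qquad \Delta=ec(c,\Pi_0)-ec(c,h).$$
Then $0<r\le\Delta\le r(\Pi_0)$. Put $s=r/(2\Delta)$.

For each $B\in\Pi_0$, let $a_B$ be the decision of the $\Pi_0$-hybrid on $B$ under $c$. Let $X_B$ consist of the functions $s(c_{a_B}-c_a)$ as $a$ ranges over the decisions. This set contains $0$, and its elements have norm at most $s$. The corresponding function in Lemma 3 is
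$$\sigma_B(z)=s\big(z(c_{a_B})-\min_az(c_a)\big).$$
For every refinement $\Pi'$ of $\Pi_0$,
$$\sum_BP(B)\,\mathbb E[\sigma_B(Z_{\Pi'})\mid B]=s\big(ec(c,\Pi_0)-ec(c,\Pi')\big).$$
For $\Pi'=\Pi$ this equals $s(\Delta-r)$. For $\Pi'=\Pi^+$ it is at least $s\Delta$, because $h$ is constant on the cells of $\Pi^+$.

Within each $B$, $Z_\Pi$ is the conditional expectation of $Z_{\Pi^+}$ given $\Pi$. Apply Lemma 3 in each $B$ and average. The increase in $\Psi$ is at least
$$se^{-s}\Delta-s(\Delta-r)\ \ge\ sr-s^2\Delta\ =\ \frac{r^2}{4\Delta}\ \ge\ \frac{r^2}{4\,r(\Pi_0)}.\qquad\Box$$

The denominator is the source of the improvement. The usual argument gains order $r^2$ per step. Lemma 4 gains order $r$ for as long as the regret remains comparable to that of $\Pi_0$, and we are free to update $\Pi_0$.

**Theorem 5.** *For every pool and every $m\ge1$, the greedy hybrid of size $m$ has regret*
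$$r_m\le\frac{17\,w}{m}.$$
*This is $17k(1+\ln k)/m$ in the class environment and $17D/m$ in the instance environment. Moreover, $r_m=0$ for $m\ge V$.*

**Proof:** (by induction) For $m\le17$ the bound holds because $r_m\le1\le w$. Let $m>17$, and assume $r_m>0$. Put $u=\lfloor m/2\rfloor$, and let $\Pi_0$ be the partition after $u$ steps.

Regret never increases, so by Lemma 4 each of the next $m-u$ steps raises $\Psi(\cdot\mid\Pi_0)$ by at least $r_m^2/(4r_u)$. The total increase is at most $w$. Using the bound for $r_u$,
$$r_m^2\ \le\ \frac{4w\,r_u}{m-u}\ \le\ \frac{68\,w^2}{u(m-u)}\ \le\ \frac{272\,w^2}{m^2-1}\ \le\ \frac{289\,w^2}{m^2}.$$

For the last claim, note that the hybrid is at least as good as each classifier it stores. While the regret is positive, every step therefore stores a new vertex. $\Box$

The case $m=V$ is the exact guarantee of Provost and Fawcett and of Srinivasan. The bound for smaller $m$ does not involve $V$.

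### 3.3 Robust classification for other metrics

Criteria such as Neyman-Pearson and workforce utilization depend on several error rates at once. For these, the hybrid must reproduce a classifier's whole performance. It can do so by choosing its cost setting at random. The argument is the one behind the randomization criterion of Le Cam (1964).

**Theorem 6.** *Let a $\Pi$-hybrid have regret $r$, and let $h$ be any random mixture of classifiers in the pool. Some random mixture $\eta$ of the hybrid's rules satisfies*
$$ec(c,\eta)\le ec(c,h)+r\quad\text{for all conditions }c\text{ simultaneously}.$$
*In the class environment, every row of $M_\eta$ is within total variation distance $r$ of the same row of $M_h$.*

**Proof:** As $c$ varies, the hybrid uses finitely many maps from cells to decisions. The difference $ec(c,\eta)-ec(c,h)$ is affine in $c$ and in the mixing weights of $\eta$. Both range over compact convex sets, so the minimax theorem gives
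$$\min_\eta\max_c\,[ec(c,\eta)-ec(c,h)]=\max_c\min_\eta\,[ec(c,\eta)-ec(c,h)]\le r.$$
For the last claim, concentrate $\pi$ on one class and let $\ell$ be the indicator of an arbitrary set of decisions. $\Box$

Measure the distance between two confusion matrices by the largest total variation distance between corresponding rows.

**Corollary 7.** *Let $f$ be an $L$-Lipschitz function of the confusion matrix, let $K$ be any set of acceptable matrices, and put $\varepsilon=17k(1+\ln k)/m$. For every mixture $h$ of available classifiers with $M_h\in K$, the greedy hybrid of size $m$ achieves a matrix within $\varepsilon$ of $K$ whose $f$-value is at least $f(M_h)-L\varepsilon$.*

**Proof:** Theorems 5 and 6 give a matrix within $\varepsilon$ of $M_h$. $\Box$

The same stored classifiers serve every $f$ and every $K$, and $f$ need not be monotone.

### 3.4 Space efficiency

A table of all joint outputs can grow exponentially with $m$. The hybrid can avoid this by merging cells with similar profiles as it goes.

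**Theorem 8.** *Let $0<\varepsilon<1$ and $Q=(1+200D^2/\varepsilon)^D$. There is a hybrid with regret at most $\varepsilon$ that consults fewer than $100w/\varepsilon$ classifiers, in a fixed order, while keeping a state with at most $Q^2$ values at each stage.*

**Proof:** (by construction) Put $\tau=\varepsilon/(50D)$. In both environments, profiles have dual norm at most $D$. By the usual volume bound, the ball of radius $D$ can be divided into at most $(1+4D/\tau)^D=Q$ pieces of diameter at most $\tau$.

Merging cells whose profiles lie in the same piece replaces their profiles by an average, which moves each by at most $\tau$. Since $\|c_a\|\le1$, the regret changes by at most $\tau$. If the merges stay inside cells of $\Pi_0$, then $\Psi(\cdot\mid\Pi_0)$ falls by at most $\tau\,\mathbb E\|G\|=\varepsilon/50$. This is because any coupling of $G$ with the old profile is also a coupling with the new one.

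A *phase* with parameter $\rho>\varepsilon$ starts from a partition $\Pi_0$ with at most $Q$ cells and regret at most $\rho$. While the regret exceeds $2\rho/5$, take a greedy step and then merge within each cell of $\Pi_0$. At most $Q^2$ cells remain. By Lemma 4, each such round raises $\Psi(\cdot\mid\Pi_0)$ by at least
$$\frac{\rho}{25}-\frac{\varepsilon}{50}\ge\frac{\rho}{50}.$$
So there are at most $50w/\rho$ rounds. End the phase by merging across the cells of $\Pi_0$. This leaves at most $Q$ cells and regret at most $2\rho/5+\tau\le\rho/2$.

Start from $\{\Omega\}$ and run phases for $\rho=1,\frac12,\frac14,\dots$ while $\rho>\varepsilon$. The final regret is at most $\varepsilon$, and there are fewer than $100w/\varepsilon$ rounds in all. The state is the current cell, which is determined by the previous cell and the latest output. $\Box$

For a fixed number of classes and decisions, the transition tables thus have polynomially many entries in $1/\varepsilon$, whatever the size of the pool.

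## 4 Demonstration of need

Could selection alone do as well, or could a better combining rule store far fewer classifiers? Two constructions address these questions.

### 4.1 Hybrids that select

The first is the standard obstruction to approximating a ball by a polytope.

**Theorem 9.** *Fix $k\ge2$, let the decisions be the classes, and put $q=k(k-1)$. For every $m$ there is a pool on which any hybrid that stores $m$ classifiers, and selects among them independently of the instance, has regret $\Omega_k(m^{-2/(q-1)})$.*

**Proof:** (by construction) Choose Euclidean unit vectors $u_0,\dots,u_m$ in the nonnegative orthant of $\mathbb R^q$, at pairwise distances $\Omega_k(m^{-1/(q-1)})$. Let $h_i$ have off-diagonal confusion entries $(1-u_i(y,a))/k$. Such classifiers exist if each instance carries its class and an independent uniform random number.

Some $h_i$ is not stored. Take equal class priors, error costs $u_i$, and zero cost for correct decisions. The cost of any other $h_j$ exceeds that of $h_i$ by
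$$\frac{\langle u_i,u_i-u_j\rangle}{k^2}=\frac{|u_i-u_j|^2}{2k^2}.$$
Random selection only averages these excesses. $\Box$

### 4.2 Hybrids that combine

**Theorem 10.** *Let $d,R\ge1$ be integers. In the class environment with $k=2d+2$, and in the instance environment with $D=2d+2$, there is a pool of $dR$ classifiers with two decisions and the following property. Every hybrid that omits one of them has regret at least $R^{-1-2/d}/324$, however it combines the rest.*

**Proof:** (by construction) Put $\gamma=R^{-2/d}/18$. A Euclidean ball of radius $\sqrt{\gamma d}$ in $\mathbb R^d$ has volume at most $(2\pi e\gamma)^{d/2}<1/R$. We can therefore choose points $x_1,\dots,x_R\in[0,1]^d$, one after another, with pairwise squared distances at least $\gamma d$.

An instance is a pair $(x,b)$. Let $\nu$ be the law under which $x$ is uniform on these points and $b$ is independent and uniform on $\{-1,1\}^d$. The decisions are $0$ and $1$. For $i\le R$ and $j\le d$, define
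$$h_{ij}(x,b)=\mathbf 1\{x=x_i,\ b_j=1\}.$$

Suppose $h_{ij}$ is omitted. Let $\eta\in[0,1]$ be the probability of decision $1$ under any rule based on the other outputs. Put
$$f(x,b)=\gamma b_j-|x-x_i|^2/d .$$
When $x\ne x_i$, we have $f\le0$. Given $x=x_i$, we have $f=\gamma b_j$, and the other outputs are independent of $b_j$. Hence
$$\mathbb E_\nu[f\eta]\le0,\qquad \mathbb E_\nu[fh_{ij}]=\frac{\gamma}{2R}. \tag{4}$$

It remains to express $f$ through target conditions. Let $\xi_1,\dots,\xi_{2d+1}$ be the coordinates of $x$, the coordinates of $b$, and $|x|^2/d$. Expanding the square shows that $f$ is a constant plus $\sum_{y\ge1}\alpha_y\xi_y$, where $\sum_{y\ge1}|\alpha_y|\le2+\gamma+1\le4$.

*Instance environment.* Take $P=\nu$ and let $F$ be spanned by $1$ and the $\xi_y$. If its dimension is less than $2d+2$, pad it with functions of an irrelevant attribute. Since $|f|\le2$, the pair $c_0=\frac12+\frac f4$, $c_1=\frac12-\frac f4$ is a condition. By (4), the excess cost is at least $\gamma/(4R)$.

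*Class environment.* Give class $0$ the density $L_0=1$ with respect to $\nu$. Give class $y\ge1$ the density $L_y=1+\xi_y-\mathbb E_\nu\xi_y$, which is nonnegative. These laws do not depend on $(i,j)$. With $\alpha_0=\mathbb E_\nu f-\sum_{y\ge1}\alpha_y$, we have $f=\sum_{y\ge0}\alpha_yL_y$. Since $|\mathbb E_\nu f|\le1$, the sum $S=\sum_{y\ge0}|\alpha_y|$ is at most $9$.

Take priors $\pi_y=|\alpha_y|/S$. Charge cost $1$ for decision $0$ when $\alpha_y>0$, cost $1$ for decision $1$ when $\alpha_y<0$, and nothing otherwise. The expected cost of a rule $\eta$ is then a constant minus $\mathbb E_\nu[f\eta]/S$. By (4), the excess cost is at least $\gamma/(18R)=R^{-1-2/d}/324$. $\Box$

**Corollary 11.** *In either environment, let $D=2d+2$ and $d\le m<d\,2^d$. There is a pool on which every hybrid that stores $m$ classifiers has regret at least $d/(2592\,m)$.*

**Proof:** Apply Theorem 10 with $R=\lfloor m/d\rfloor+1$. Then $dR>m$, $R\le2m/d$ and $R^{2/d}\le4$. $\Box$

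In this range the best worst-case regret is $\Theta(D/m)$ in the instance environment. In the class environment it lies between $\Omega(k/m)$ and $O(k\log k/m)$. For fixed $d$ and larger $m$, Theorem 10 gives $\Omega_d(m^{-1-2/d})$. So no exponent better than that of Theorem 5 can hold in all dimensions.

## 5 Limitations and future work

With two classes and constant error costs, thinning the hull already needs only $O(\varepsilon^{-1/2})$ classifiers, and we do not improve that count. Our gain begins at three classes, or at two decisions with $D\ge4$. The exact exponent for each fixed $k\ge3$ remains open, as does the need for the factor $\log k$.

Like Provost and Fawcett, we take performance statistics as known. We need more of them, since profiles depend on the classifiers' joint behavior. The theorems hold for any distribution, including that of a test set, but they do not bound estimation error. Regret also is additive, so an application whose best cost is very small needs a correspondingly small $\varepsilon$.

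The resource we optimize is the number of stored classifiers. The tables of Theorem 8 grow exponentially with $D$. Finding the worst condition is a nonconvex problem, and we prove no bound on the time it takes. It would be useful to obtain the same count with a construction that is polynomial in $D$.

## 6 Conclusion

The ROC convex hull identifies the classifiers that may be best under some conditions. A system that combines outputs can discard most of a large hull at little cost. Repeatedly storing the best classifier for the worst-served condition gives regret $O(k\log k/m)$ with $k$ classes, and $O(D/m)$ with $D$-dimensional costs. Over an exponentially long range of $m$, no hybrid improves on the first rate by more than a logarithmic factor in $k$, or on the second by more than a constant.
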